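# Sharp Limits of Linear Decisions in Multi-Objective Minimax Teams with Sparse Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study static team problems in which several positive semidefinite quadratic costs, and the power of each player, are bounded in the worst case by multiples of the squared norm of the state. Gattami asked whether linear decisions are optimal for such problems. They are not, and we determine exactly how much they can lose when every player measures at most $r$ coordinates of the state. Whatever a nonlinear decision achieves, a linear decision achieves with $(2r-1)^2$ times the costs and $r$ times the powers, for any number of players, objectives and states. For every $r\ge2$, neither factor can be lowered, however much the other is raised. The example for the power factor has one objective, while the example for the cost factor has many. We also find the exact cost factor, of order $(r/s)^2$, for decisions that are sums of functions of $s$ coordinates. Finally, for teams whose players apply a common sensor matrix to different coordinates, we characterize the matrices for which the loss stays bounded.

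## 1. Introduction

A team is a group of decision makers who share their objectives but not their information. The theory goes back to Marschak [12] and to Radner [15], who proved that linear decisions are optimal for a Gaussian state and a convex quadratic cost. Gattami, Bernhardsson and Rantzer [5] proved the corresponding result for one worst-case quadratic cost. Gattami [3] then added quadratic constraints, such as a power bound for each player. Linear decisions remain optimal in the Gaussian case. In the deterministic case, he showed that the best linear decision solves a semidefinite program, and he left open whether nonlinear decisions can do better.

The later preprint [4, Theorem 4] asserts that they cannot. That assertion is incorrect. Its proof tests all constraints against one covariance matrix, whereas each constraint can have its own worst case. One can still add up the normalized constraints and apply [5], but this loses a factor equal to the number of constraints, which grows with the team. In related models, Bertsimas and Goyal [1] give dimension-dependent bounds for affine policies in robust linear optimization. Lin and Bitar [10] give computable bounds for individual decentralized control problems, and Kulkarni [7] gives asymptotic bounds for stochastic teams with non-Gaussian noise.

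In this paper we ask what can be guaranteed when the team is large but each player sees only a small part of the state. Nonlinear decisions already help when each player sees two coordinates.

**Example 1.** Let $x=(x_0,x_1,\dots,x_q)$. For $b=1,\dots,q$, two players measure $(x_0,x_b)$ and choose real numbers $u_{b,+}$ and $u_{b,-}$, subject to $|u_{b,\pm}|\le\|x\|$. The cost is the worst case of $\|w-x\|^2/\|x\|^2$, where
$$
w_0=\frac1{2q}\sum_{b=1}^q(u_{b,+}-u_{b,-}),\qquad w_b=\frac12(u_{b,+}+u_{b,-}).
$$
The decision
$$
u_{b,\pm}=x_b\pm\operatorname{sign}(x_0)\Big(\sqrt{x_0^2+x_b^2}-|x_b|\Big)
$$
is feasible. It gives $w_b=x_b$ and $|w_0-x_0|\le q^{-1}\sum_{b\ge1}|x_b|$, so its cost is at most $1/q$.

Now take a feasible linear decision $u_{b,\pm}=k_{b,\pm}x_0+l_{b,\pm}x_b$, and write $w=Wx$. The quantity $W_{00}+q^{-1}\sum_{b\ge1}W_{bb}$ is the average of the numbers $\pm k_{b,\pm}+l_{b,\pm}$, each of which is at most $\sqrt2$. Some diagonal entry of $W$ is therefore at most $1/\sqrt2$. The cost is at least $(1-1/\sqrt2)^2>1/12$, for every $q$.

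Thus no guarantee is possible at equal power. We show that twice the power is exactly what restores a guarantee for two-coordinate measurements, and that the best cost factor over all sets of objectives is then $9$. For $r$ coordinates the two sharp factors are $r$ and $(2r-1)^2$ (Corollary 1). Allowing polynomial decisions of degree $s<r$, or any sums of functions of $s$ coordinates, still leaves a worst-case cost factor of at least $(r/s)^2$ (Theorem 4).

The form of the measurements also matters. If each player measures three coordinates $(x_a,x_b,x_c)$, the cost factor is $25$. If each measures only $(x_a-x_c,\,x_b-x_c)$, it can grow linearly with the state dimension. Theorem 5 identifies all sensor matrices with this defect.

The upper bounds adapt the symmetrization method of Minsky and Papert [13] and Nisan and Szegedy [14], applied to the anchored decomposition of a function (see [8]). The closest precedent for the cost lower bound is in Filmus, Hatami, Keller and Lifshitz [2]. They use a Chebyshev polynomial of an average to show that a sensitivity bound on the Boolean cube is sharp. Here the construction must work for real states whose coordinates have arbitrary magnitudes, and it must defeat every competing decision.

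## 2. Notation

| Symbol | Meaning |
|---|---|
| $[n]$ | The set $\{1,\dots,n\}$. |
| $\Vert x\Vert$ | The Euclidean norm. |
| $e_a$ | The $a$th coordinate vector. |
| $x_T$ | The vector $x$ with all coordinates outside $T$ set to zero. |
| $C$ | The matrix obtained by stacking $C_1,\dots,C_N$. |
| $\mathcal C$ | The set of decisions $\mu(y)=(\mu_1(y_1),\dots,\mu_N(y_N))$, with no regularity assumed. |
| $\mathbb K$ | The set of linear decisions $K=\operatorname{diag}(K_1,\dots,K_N)$. |
| $\mathcal H_{r,s}$ | The set of real polynomials $h(t)=1+\sum_{k=s}^{r-1}c_kt^k$, for $1\le s\le r$. |

## 3. Minimax Teams with Sparse Measurements

### 3.1. The team problem

Nature chooses $x\in\mathbb R^n$. Player $i\in[N]$ measures $y_i=C_ix$ and chooses $u_i=\mu_i(y_i)\in\mathbb R^{m_i}$. The objectives are positive semidefinite quadratic forms, which we write as
$$
J_j(x,u)=\|A_jx+B_ju\|^2,\qquad j\in[M].
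$$
Given finite numbers $\gamma_j,\pi_i\ge0$, the team must satisfy
$$
J_j(x,\mu(Cx))\le\gamma_j\|x\|^2,\qquad \|\mu_i(C_ix)\|^2\le\pi_i\|x\|^2\qquad\text{for all }x,j,i. \tag{1}
$$
The least admissible $\gamma_j$ and $\pi_i$ are the *costs* and *powers* of $\mu$. Its largest cost is its *value*.

A sensor $C_i$ is *$r$-sparse* if it has at most $r$ nonzero columns. It is a *coordinate sensor* if $y_i=(x_a)_{a\in S_i}$ for some $S_i\subseteq[n]$.

A sensor is *unmixed* if the distinct lines spanned by its nonzero columns are linearly independent, and *mixed* otherwise. Equivalently, it is unmixed if, after a change of basis in $y_i$, each state coordinate enters at most one component of $y_i$. Coordinate sensors and scalar sensors are unmixed.

For coordinate sensors, a decision has *order $s$* if each $\mu_i$ is a sum of functions that each depend on at most $s$ of the coordinates in $S_i$. Linear decisions have order one, and polynomial decisions of degree at most $s$ have order $s$. Decision rules of a similar additive form are used in [6].

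Our bounds involve the constants $\kappa_{r,s}$ defined by
$$
\frac1{\kappa_{r,s}}=\min_{h\in\mathcal H_{r,s}}\ \max_{0\le t\le1}\sqrt t\,|h(t)|. \tag{2}
$$
Proposition 2 in the Appendix shows that
$$
\kappa_{r,1}=2r-1,\qquad r/s\le\kappa_{r,s}\le 8r/s .
$$

### 3.2. Upper bounds

For a function $f$ on $\mathbb R^n$ and a set $T\subseteq[n]$, put
$$
\Delta_Tf(x)=\sum_{V\subseteq T}(-1)^{|T\setminus V|}f(x_V).
$$
This function depends only on the coordinates in $T$. It vanishes if $f$ is independent of some coordinate in $T$. Möbius inversion gives
$$
f(x_\Omega)=\sum_{T\subseteq\Omega}\Delta_Tf(x)\qquad\text{for }\Omega\subseteq[n]. \tag{3}
$$

**Proposition 1.** *Let $1\le s\le r$. There are numbers $\lambda_1=1,\lambda_2,\dots,\lambda_s$, depending only on $r$ and $s$, with the following property. Let $U:\mathbb R^n\to\mathbb R^m$ satisfy $U(0)=0$, and suppose that each component of $U$ depends on at most $r$ coordinates. Put*
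$$
U_k=\sum_{|T|=k}\Delta_TU,\qquad \widetilde U=\sum_{k=1}^s\lambda_kU_k .
$$
*For any matrices $A,B$, if $\|Ax+BU(x)\|\le c\|x\|$ for all $x$, then $\|Ax+B\widetilde U(x)\|\le\kappa_{r,s}\,c\|x\|$ for all $x$.*

*Proof.* By Proposition 2(ii), there are finitely many points $t_l\in(0,1]$ and real weights $\omega_l$ such that
$$
\sum_l\omega_lt_l=1,\qquad \sum_l\omega_lt_l^k=0\quad(s<k\le r),\qquad \sum_l|\omega_l|\sqrt{t_l}\le\kappa_{r,s}. \tag{4}
$$
Set $\lambda_k=\sum_l\omega_lt_l^k$.

Let $\Omega(t)$ be a random subset of $[n]$ that contains each index independently with probability $t$. We have $\Delta_TU=0$ when $T$ is empty or $|T|>r$. Using (3), we get
$$
\mathbf E\,U(x_{\Omega(t)})=\sum_{k=1}^rt^kU_k(x),\qquad \mathbf E\,x_{\Omega(t)}=tx,\qquad \mathbf E\|x_{\Omega(t)}\|^2=t\|x\|^2.
$$
The equalities in (4) now give
$$
Ax+B\widetilde U(x)=\sum_l\omega_l\,\mathbf E\big[Ax_{\Omega(t_l)}+BU(x_{\Omega(t_l)})\big].
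$$
The norm of the right side is at most $\sum_l|\omega_l|\,c\sqrt{t_l}\,\|x\|\le\kappa_{r,s}\,c\|x\|$. ∎

**Theorem 1.** *Let every $C_i$ be $r$-sparse and unmixed. If some $\mu\in\mathcal C$ satisfies (1), then some $K\in\mathbb K$ satisfies*
$$
J_j(x,KCx)\le(2r-1)^2\gamma_j\|x\|^2,\qquad \|K_iC_ix\|^2\le r\pi_i\|x\|^2\qquad\text{for all }x,j,i. \tag{5}
$$

*Proof.* We first make the decision homogeneous. For each real $\tau\ne0$, the decision $y\mapsto\mu(\tau y)/\tau$ satisfies (1). For fixed $y_i$ in the range of $C_i$, the power constraint shows that $\mu_i(\tau y_i)/\tau$ is bounded in $\tau$.

The multiplicative group $\mathbb R\setminus\{0\}$ is abelian, so its bounded functions admit an invariant mean. Let $\bar\mu_i(y_i)$ be the mean of $\tau\mapsto\mu_i(\tau y_i)/\tau$, taken componentwise. For fixed $x$, the constraints (1) define a closed convex set of vectors $u$, so $\bar\mu$ satisfies (1). Invariance and $\mu_i(0)=0$ give $\bar\mu_i(cy_i)=c\bar\mu_i(y_i)$ for all real $c$.

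Choose one nonzero column of $C_i$ on each line spanned by such a column. The chosen columns are linearly independent, so some matrix $K_i$ agrees with $\bar\mu_i$ on them. By homogeneity, $K_i$ agrees with $\bar\mu_i$ on every multiple of every column of $C_i$.

Apply Proposition 1 to $U(x)=\bar\mu(Cx)$ with $s=1$. Then
$$
\widetilde U(x)=\sum_{a=1}^nU(x_ae_a)=KCx,
$$
and $\kappa_{r,1}=2r-1$ gives the cost bounds. Finally, let $S_i$ index the nonzero columns of $C_i$. Then
$$
\|K_iC_ix\|\le\sum_{a\in S_i}\|\bar\mu_i(x_aC_ie_a)\|\le\sqrt{\pi_i}\sum_{a\in S_i}|x_a|\le\sqrt{r\pi_i}\,\|x\|. \qquad∎
$$

The constraints (5) are linear matrix inequalities in $K$ by [3, Theorem 5]. For sparse unmixed sensors, that semidefinite program therefore either produces a decision satisfying (5), or shows that no decision at all satisfies (1).

**Theorem 2.** *Let every $C_i$ be an $r$-sparse coordinate sensor, and let $1\le s\le r$. If (1) is feasible, then a decision of order $s$ satisfies (1) with all $\gamma_j$ and $\pi_i$ multiplied by $\kappa_{r,s}^2$.*

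*Proof.* Apply Proposition 1 to $U(x)=\mu(Cx)$, where $\mu$ satisfies (1). The part of $\widetilde U$ that belongs to player $i$ involves only sets $T\subseteq S_i$ with $|T|\le s$. Hence $\widetilde U$ is a decision of order $s$. Each power constraint has the form required in Proposition 1, with $A=0$. ∎

**Remark.** The same proofs allow each right side in (1) to be any diagonal positive semidefinite form in $x$. They cannot extend to arbitrary forms. With one player who sees $x\in\mathbb R^2$, the median of $0,x_1,x_2$ satisfies
$$
(2u-x_1)^2\le x_1^2,\qquad(2u-x_2)^2\le x_2^2,\qquad(2u-x_1-x_2)^2\le(x_1-x_2)^2 .
$$
Even after the right sides are multiplied by a constant, these constraints force $u(e_1)=u(e_2)=0$ and $u(e_1+e_2)=1$. No linear decision does this.

## 4. A Lower Bound for Teams with Power Constraints

The power factor $r$ is needed even when there is only one objective.

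**Theorem 3.** *For all integers $r,q\ge2$ there is a team with $r$-sparse coordinate sensors, scalar decisions and one objective such that:*

1. *a continuous decision has all powers at most $1$ and cost at most $1/(q-1)$;*
2. *for every $\beta<r$, every linear decision with all powers at most $\beta$ has cost at least $(1-\sqrt{\beta/r})^2$.*

*Proof.* Divide the coordinates into groups $G_1,\dots,G_r$ with $|G_k|=q^{k-1}$. There is one player for each pair
$$
(b,\sigma)\in(G_1\times\dots\times G_r)\times\{-1,1\}^r .
$$
This player measures $y=(x_{b_1},\dots,x_{b_r})$. For $a\in G_k$, let $w_a$ be the average of $\sigma_ku_{b,\sigma}$ over all players with $b_k=a$. The objective is $J=\|w-x\|^2$.

*The nonlinear decision.* Put $\rho_k=\|(y_k,\dots,y_r)\|$ and $\rho_{r+1}=0$, where $y_k=x_{b_k}$. Define
$$
z_k=\operatorname{sign}(y_k)(\rho_k-\rho_{k+1}),\qquad u_{b,\sigma}=\sum_{k=1}^r\sigma_kz_k .
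$$
This is continuous, because $\rho_k=\rho_{k+1}$ when $y_k=0$. The sum $\sum_k|z_k|$ telescopes to $\rho_1\le\|x\|$, so every power is at most one.

From $|y_k|\le\rho_k\le|y_k|+\rho_{k+1}$ we get $|z_k-y_k|\le\rho_{k+1}$. The average of $\sigma_ku_{b,\sigma}$ over $\sigma$ is $z_k$. For $a\in G_k$, Jensen's inequality therefore gives
$$
(w_a-x_a)^2\le\sum_{l>k}\frac{\|x_{G_l}\|^2}{|G_l|}.
$$
Summing over $a$ yields
$$
J\le\sum_{l=1}^r\|x_{G_l}\|^2\sum_{k<l}q^{k-l}\le\frac{\|x\|^2}{q-1}.
$$

*Linear decisions.* Let $u_{b,\sigma}=K_{b,\sigma}y$, where each row vector satisfies $\|K_{b,\sigma}\|^2\le\beta$. Write $w=Wx$. The quantity
$$
\sum_{k=1}^r\frac1{|G_k|}\sum_{a\in G_k}W_{aa}
$$
is the average of $K_{b,\sigma}\sigma$ over all players, so it is at most $\sqrt{r\beta}$. Hence $W_{aa}\le\sqrt{\beta/r}$ for some $a$. The state $x=e_a$ gives the stated cost. ∎

## 5. A Lower Bound for Teams with Many Quadratic Objectives

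We next show that the cost factors in Theorems 1 and 2 are exact, even if the competing decision may use unlimited power.

The team produces a vector $w$. One family of objectives asks that $w$ be close to $x$ in each coordinate. A second family asks that $\sum_a|w_a|$ be small. To satisfy both, the team should reproduce sparse states and attenuate dense ones. Each player samples the density of the state through its own $r$ coordinates, and averaging over the players implements the optimal polynomial in (2).

**Theorem 4.** *Let $1\le s<r$ and $\varepsilon>0$. There is a team with $r$-sparse coordinate sensors, scalar decisions and finitely many rank-one objectives such that:*

1. *a continuous decision with finite powers has value at most $(1+\varepsilon)/\kappa_{r,s}^2$;*
2. *every decision of order $s$, whatever its powers, has value at least $1-\varepsilon$.*

*Proof.* Take $n\ge r$, to be chosen large. There is one player for each pair $(a,S)$ with $a\in S\subseteq[n]$ and $|S|=r$. This player measures the coordinates in $S$ and chooses $u_{a,S}$.

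For $a\in T\subseteq[n]$ with $|T|\le s$, let $w_{a,T}$ be the average of $u_{a,S}$ over all $S\supseteq T$. Write $w_a=w_{a,\{a\}}$. The objectives are
$$
J_{a,T}=\sqrt n\,(w_{a,T}-x_a)^2,\qquad J_\sigma=\frac1n\Big(\sum_{a=1}^n\sigma_aw_a\Big)^2,
$$
for all such pairs $(a,T)$ and all $\sigma\in\{-1,1\}^n$.

*Step 1: the nonlinear decision.* Write $\kappa=\kappa_{r,s}$. Let $h(t)=1+\sum_{k=s}^{r-1}c_kt^k$ attain the minimum in (2), and put $L=1+\sum_k|c_k|$. Define the symmetric multilinear polynomial
$$
H(\xi_1,\dots,\xi_{r-1})=1+\sum_{k=s}^{r-1}c_k\binom{r-1}{k}^{-1}\sum_{\substack{I\subseteq[r-1]\\|I|=k}}\ \prod_{l\in I}\xi_l .
$$
Then $H(t,\dots,t)=h(t)$, and $|H|\le L$ on $[0,1]^{r-1}$.

Fix $0<\eta<1$. If $x_a=0$, set $u_{a,S}=0$. Otherwise set
$$
\psi_{ab}=\min\Big\{1,\frac{|x_b|}{\eta^2|x_a|}\Big\},\qquad u_{a,S}=x_a\,H\big((\psi_{ab})_{b\in S\setminus\{a\}}\big).
$$
Since $|u_{a,S}|\le L|x_a|$, this decision is continuous and has powers at most $L^2$. It is also homogeneous of degree one.

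*Step 2: the objectives $J_{a,T}$.* Every nonconstant monomial of $H$ has at least $s$ distinct factors, whereas $|T\setminus\{a\}|\le s-1$. For $S\supseteq T$, each such monomial therefore contains a factor $\psi_{ab}$ with $b\in S\setminus T$. Since $|x_a|\psi_{ab}\le\eta^{-2}|x_b|$, we obtain
$$
|u_{a,S}-x_a|\le L\eta^{-2}\sum_{b\in S\setminus T}|x_b| .
$$
A given $b\notin T$ belongs to a fraction $(r-|T|)/(n-|T|)\le r/n$ of the sets $S\supseteq T$. Averaging and using $\sum_b|x_b|\le\sqrt n\|x\|$ gives
$$
J_{a,T}\le\frac{L^2r^2}{\eta^4\sqrt n}\,\|x\|^2. \tag{6}
$$

*Step 3: the objectives $J_\sigma$.* By homogeneity we may assume $\|x\|^2=n$. For $x_a\ne0$, put $t_a=n^{-1}\sum_{b=1}^n\psi_{ab}$.

Draw $b_1,\dots,b_{r-1}$ independently and uniformly from $[n]$. By multilinearity,
$$
\mathbf E\,H(\psi_{ab_1},\dots,\psi_{ab_{r-1}})=h(t_a).
$$
The indices $a,b_1,\dots,b_{r-1}$ are distinct except with probability at most $\binom r2/n$. Conditional on being distinct, they form a uniformly distributed set $S$ containing $a$. Hence
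$$
|w_a-x_ah(t_a)|\le\frac{Lr^2}{n}|x_a|. \tag{7}
$$

We split the sum $\sum_{a:\,x_a\ne0}|x_a||h(t_a)|$ into three parts, using $|h|\le L$ on $[0,1]$ for the first two.

- Indices with $|x_a|<\eta$ contribute at most $L\eta n$.
- Indices with $|x_a|>1/\eta$ satisfy $|x_a|\le\eta x_a^2$, so they also contribute at most $L\eta n$.
- Let $F$ be the set of remaining indices. If $a,b\in F$, then $\psi_{ab}=1$. Thus every $a\in F$ has $t_a\ge|F|/n$, and (2) gives $|h(t_a)|\le\kappa^{-1}\sqrt{n/|F|}$. Since $\sum_{a\in F}|x_a|\le\sqrt{|F|n}$, these indices contribute at most $n/\kappa$.

Together with (7), this shows that $\sum_a|w_a|\le n(\kappa^{-1}+2L\eta+Lr^2/n)$. Consequently, for every $\sigma$,
$$
J_\sigma\le\Big(\frac1\kappa+2L\eta+\frac{Lr^2}n\Big)^2\|x\|^2. \tag{8}
$$
Choose $\eta$ small and then $n$ large. The bounds (6) and (8) prove the first assertion.

*Step 4: decisions of order $s$.* Consider any decision of order $s$, and regard $u_{a,S}$ and $w_{a,T}$ as functions of $x$. We may assume that its value is at most one.

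Fix $a\in T$ with $|T|\le s$. For $V\subseteq T$ and a sign vector $\sigma$, the objective $J_{a,T}$ at the state $\sigma_V$ gives
$$
|w_{a,T}(\sigma_V)-(\sigma_V)_a|\le\sqrt s\,n^{-1/4}.
$$
Applying $\Delta_T$ to the function $x\mapsto x_a$ gives $x_a$ if $T=\{a\}$, and zero otherwise. Therefore
$$
\big|\Delta_Tw_{a,T}(\sigma)-\sigma_a\mathbf 1_{T=\{a\}}\big|\le2^s\sqrt s\,n^{-1/4}. \tag{9}
$$

Now let $\sigma$ be uniformly random. Since the decision has order $s$, equation (3) gives
$$
u_{a,S}(\sigma)=\sum_{T\subseteq S,\ |T|\le s}\Delta_Tu_{a,S}(\sigma).
$$
Terms with $a\notin T$ are independent of $\sigma_a$. Multiply by $\sigma_a$, take expectations, and average over the sets $S$ containing $a$. The result is
$$
\mathbf E[\sigma_aw_a(\sigma)]=\sum_{T\ni a,\ |T|\le s}p_T\,\mathbf E[\sigma_a\Delta_Tw_{a,T}(\sigma)],
$$
where $p_T$ is the fraction of these sets $S$ that contain $T$. We have $p_{\{a\}}=1$. We also have $\sum_Tp_T\le2^{r-1}$, because each $S$ has $2^{r-1}$ subsets containing $a$. By (9),
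$$
\mathbf E[\sigma_aw_a(\sigma)]\ge1-\delta_n,\qquad\text{where }\delta_n=2^{r+s}\sqrt s\,n^{-1/4}.
$$

Take $n$ so large that $\delta_n<1$. Summing over $a$, we find a sign vector $\sigma$ with $\sum_a\sigma_aw_a(\sigma)\ge n(1-\delta_n)$. At the state $x=\sigma$,
$$
J_\sigma\ge(1-\delta_n)^2\|x\|^2 .
$$
Since $\delta_n\to0$, the second assertion follows for large $n$. ∎

**Corollary 1.** *Let $r\ge2$ and $\alpha,\beta>0$. The following are equivalent.*

1. *In every team with $r$-sparse unmixed sensors, feasibility of (1) implies that a linear decision satisfies (1) with bounds $\alpha\gamma_j$ and $\beta\pi_i$.*
2. *The same implication holds in every team with $r$-sparse coordinate sensors.*
3. *$\alpha\ge(2r-1)^2$ and $\beta\ge r$.*

*Proof.* The third statement implies the first by Theorem 1, and the first implies the second. If $\beta<r$, Theorem 3 with large $q$ contradicts the second statement. If $\alpha<(2r-1)^2$, Theorem 4 with $s=1$ and small $\varepsilon$ contradicts it. ∎

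**Remark.** Against linear decisions, $2n$ objectives suffice in Theorem 4. Take $s=1$, let $n$ be a power of two, and keep $J_\sigma$ only for the rows $\sigma$ of a Hadamard matrix. If $w=Wx$ has value at most one, then $W_{aa}\ge1-n^{-1/4}$ for all $a$. The average of $\sigma^TW\sigma$ over the rows is $\operatorname{Tr}W$, which gives the same conclusion.

**Remark.** The factors stay sharp if the objectives are required to be strictly convex in $u$. Adding $\delta\|u\|^2$ to each objective lowers no cost. It raises the costs of our nonlinear decisions by at most $\delta\sum_i\pi_i$, which can be made arbitrarily small.

## 6. Team Problems with Mixed Measurements

Fix a matrix $D$ with columns $d_1,\dots,d_r$. A team has *sensor type $D$* if every player measures
$$
y=d_1x_{b_1}+\dots+d_rx_{b_r}
$$
for some distinct indices $b_1,\dots,b_r$ that depend on the player. If $D$ is unmixed, Theorem 1 bounds the loss of linear decisions uniformly over all such teams. We now show that no mixed matrix admits such a bound. An example is the relative measurement $(x_a-x_c,\,x_b-x_c)$, whose columns span three different lines in the plane.

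**Theorem 5.** *Let $D$ be a mixed matrix with $r$ columns. There are constants $c,c'>0$, depending only on $D$, such that for every $n\ge r$ there is a team of sensor type $D$ on $\mathbb R^n$, with scalar decisions and $rn$ objectives, in which:*

1. *a continuous decision with finite powers has value at most $c'/n$;*
2. *every linear decision, whatever its powers, has value at least $c$.*

*Proof.* Since $D$ is mixed, we have $r\ge3$, and some nonzero column is a linear combination of columns that are not multiples of it. After reordering, write
$$
d_1=\sum_{k\in I}\alpha_kd_k,\qquad d_1\neq0,\qquad d_k\notin\mathbb Rd_1\quad(k\in I).
$$
Put $\ell(y)=d_1^Ty/\|d_1\|^2$ and
$$
\varphi(y)=\operatorname{sign}(\ell(y))\,\max\big\{|\ell(y)|-\Lambda\operatorname{dist}(y,\mathbb Rd_1),\,0\big\}.
$$
This is the soft threshold of [3, Example 1], with a threshold that depends on the measurement. Choose $\Lambda$ so large that $\varphi(d_k)=0$ for all $k\in I$. Then $\varphi(d_1)=1$ and $\varphi(ty)=t\varphi(y)$ for real $t$. Moreover, $\varphi$ is Lipschitz, with some constant $L$.

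There is one player for each ordered $r$-tuple $b$ of distinct indices. For $k\in[r]$ and $a\in[n]$, let $w_{k,a}$ be the average of $u_b$ over the tuples with $b_k=a$. The objectives are
$$
J_{k,a}=\big(w_{k,a}-\varphi(d_k)x_a\big)^2 .
$$

Suppose that every player uses $\varphi$. If $b_k=a$, then
$$
|u_b-\varphi(d_k)x_a|\le L\sum_{l\ne k}\|d_l\|\,|x_{b_l}| .
$$
In the average that defines $w_{k,a}$, each $b_l$ with $l\ne k$ is uniform on $[n]\setminus\{a\}$. The average of $|x_{b_l}|$ is therefore at most $\|x\|/\sqrt{n-1}$. Hence the value is at most $L^2(\sum_l\|d_l\|)^2/(n-1)$, which proves the first assertion.

Now let the linear decision $u_b=K_by$ have value $\gamma$, and let $\bar K$ be the average of all the gains $K_b$. At $x=e_a$, every player with $b_k=a$ measures $d_k$. Thus the average of $K_bd_k$ over these players is within $\sqrt\gamma$ of $\varphi(d_k)$. Averaging over $a$ gives
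$$
|\bar Kd_k-\varphi(d_k)|\le\sqrt\gamma\qquad\text{for all }k.
$$
It follows that
$$
1-\sqrt\gamma\le\bar Kd_1=\sum_{k\in I}\alpha_k\bar Kd_k\le\sqrt\gamma\sum_{k\in I}|\alpha_k| .
$$
So $\gamma\ge(1+\sum_{k\in I}|\alpha_k|)^{-2}$. ∎

**Remark.** Growth of order $n$ is the fastest possible, for any sensors. This follows from Gaussian regression, as in Radner's theorem. Let a measurable $\mu$ satisfy (1), and let $g\sim\mathcal N(0,I)$. The component of $g$ in $\ker C_i$ is independent of $C_ig$, so $\mathbf E[\mu_i(C_ig)g^T]=K_iC_i$ for some $K_i$. By the Cauchy–Schwarz inequality,
$$
\|(A_j+B_jKC)x\|^2=\big\|\mathbf E[(A_jg+B_j\mu(Cg))\,g^Tx]\big\|^2\le n\gamma_j\|x\|^2 .
$$

## 7. Conclusions

Linear decisions are not optimal in deterministic teams with several quadratic constraints. For constraints of the form (1) and $r$-sparse unmixed sensors, however, their loss does not depend on the size of the team. The exact factors are $(2r-1)^2$ in cost and $r$ in power. For coordinate sensors, decisions of order $s$ have the exact cost factor $\kappa_{r,s}^2$. For every mixed sensor type, the loss can be proportional to the state dimension.

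The example that makes the cost factor sharp uses many objectives. We have not determined the best cost factor for a single objective with individual power constraints.

## Appendix

### Extremal polynomials

We use two classical results. The first is the coefficient bound of Bernstein and V. Markov (see [9, Chapter 2]). If $P(z)=\sum_ka_kz^k$ is a real polynomial of degree at most $d$, then
$$
|a_k|\le\frac{d^k}{k!}\max_{[-1,1]}|P|. \tag{10}
$$
The second is due to Lorentz [11]. Fix $0<\theta<1$, and let $Q_\nu$ be polynomials of degree at most $r_\nu\to\infty$ that are uniformly bounded on $[0,1]$. If each $Q_\nu$ vanishes at zero to order at least $\theta r_\nu$, then $Q_\nu(t)\to0$ for $0\le t<\theta^2$.

The minimum in (2) is the distance from $\sqrt t$ to a finite-dimensional subspace of $C[0,1]$ that does not contain it. It is therefore attained and positive.

**Proposition 2.** *Let $1\le s\le r$.*

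- *(i) $\kappa_{r,1}=2r-1$.*
- *(ii) There are finitely many $t_l\in(0,1]$ and $\omega_l\in\mathbb R$ satisfying (4).*
- *(iii) $r/s\le(2r-1)/(2s-1)\le\kappa_{r,s}\le8r/s$.*
- *(iv) If $r\to\infty$ and $s/r\to\theta\in(0,1]$, then $\kappa_{r,s}\to1/\theta$.*

*Proof.* (i) As $h$ ranges over $\mathcal H_{r,1}$, the polynomial $P(z)=zh(z^2)$ ranges over the odd polynomials of degree at most $2r-1$ with $P'(0)=1$. By (10), each satisfies $\max_{[-1,1]}|P|\ge1/(2r-1)$. Equality holds for the Chebyshev polynomial of degree $2r-1$, divided by its derivative at zero.

(ii) Let $E\subset C[0,1]$ be spanned by $t^{1/2}$ and the functions $t^{k-1/2}$ with $s<k\le r$. By (2), the functional that extracts the coefficient of $t^{1/2}$ has norm $\kappa_{r,s}$. Since $E$ is finite-dimensional, the unit ball of its dual is the convex hull of the point evaluations and their negatives. So the functional has the form $f\mapsto\sum_lv_lf(t_l)$, with $\sum_l|v_l|\le\kappa_{r,s}$. Points $t_l=0$ can be dropped, since every $f\in E$ vanishes there. Take $\omega_l=v_l/\sqrt{t_l}$.

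(iii) Take points and weights $(t_l,\omega_l)$ for the pair $(r,s)$, and $(t'_j,\omega'_j)$ for the pair $(s,1)$. The sum $\sum_{l,j}\omega_l\omega'_j(t_lt'_j)^k$ factors. It equals one for $k=1$ and zero for $2\le k\le r$. For the optimal $h\in\mathcal H_{r,1}$, this gives
$$
1=\sum_{l,j}\omega_l\omega'_j\,t_lt'_j\,h(t_lt'_j)\le\frac{\kappa_{r,s}(2s-1)}{2r-1},
$$
which proves the lower bounds.

For the upper bound, note that $\kappa_{r,r}=1$, so we may assume $s<r$. Let $h\in\mathcal H_{r,s}$ be optimal, and put $d=2r-1$ and $z_0=(2s+1)/(4d)<1$. Apart from $z$, the polynomial $P(z)=zh(z^2)$ contains only odd powers $k\ge2s+1$. By (10) and $k!\ge(k/\mathrm e)^k$, their coefficients satisfy
$$
|a_k|z_0^k\le\frac{(\mathrm e/4)^k}{\kappa_{r,s}}.
$$
The sum of $(\mathrm e/4)^k$ over odd $k\ge3$ is less than one. Hence $z_0\le|P(z_0)|+1/\kappa_{r,s}\le2/\kappa_{r,s}$, and so $\kappa_{r,s}\le8r/s$.

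(iv) For the optimal $h$, the polynomial $t(h(t)-1)$ has degree at most $r$, vanishes at zero to order at least $s+1$, and is bounded by $2$ on $[0,1]$. Lorentz's theorem, applied with any parameter smaller than $\theta$, gives $h(t)\to1$ for each $0<t<\theta^2$. By (2), $\liminf1/\kappa_{r,s}\ge\theta$. The reverse inequality for the upper limit follows from (iii). ∎
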